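\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight Versions of the Amortila-Jiang-Xie Lower Bound\\ for One and for All Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ajx} proved that infinite batch data may fail to determine a linearly realizable discounted value function when the feature coverage is $\gamma^2/d$. We extend this impossibility to its exact range, which is all coverage levels up to $\min\{\gamma^2,1/d\}$. We then show that the problem remains exponentially hard in $d$ when the features are realizable for \emph{every} discount factor at once. With $\Theta(1/d)$ coverage, $H=1/(1-\gamma)$ and small error $\eps$, the sample complexity is then $H^{2\lceil d/2\rceil+2}/\eps^2$ up to a factor $2^{O(d)}$. The same exponent governs time-homogeneous finite-horizon problems. These results answer the question of Amortila et al.\ about the relation between the discounted and finite-horizon settings.
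\end{abstract}

\noindent
\citet{wfk} showed that batch policy evaluation over $T$ steps can require $\Omega((d/2)^T)$ samples, even with realizable $d$-dimensional features whose covariance has the largest possible minimum eigenvalue, $\lambda=1/d$. In the discounted setting, \citet{ajx} obtained \emph{infinite} sample complexity at $\lambda=\gamma^2/d$, and asked whether the two bounds express the same phenomenon. \citet{csb} raised the coverage to $1/d$ when $d\gamma^2>1$, at the price of a finite bound that is exponential in $d$. They also proved that learning is possible for $\lambda>\gamma^2$, and suggested that this is the boundary. Other lower bounds keep the same kind of realizability and change the data assumption, to a learner-designed distribution \citep{zanette} or to concentrability \citep{foster,jia}.

We strengthen the result of \citet{ajx} in two directions, with matching upper bounds. The first is coverage. A short argument shows that the sample complexity is infinite throughout the gap between $\gamma^2/d$ and $\min\{\gamma^2,1/d\}$ (Proposition~\ref{prop:one}). The second, which is our main result, is realizability. The features of Amortila et al.\ are tuned to one value of $\gamma$, and one might blame the hardness on this tuning. We show that with features that work for all discount factors and all horizons, $(\Omega(H/d))^d$ samples are still needed to bring the error below a fixed fraction of $H$. We also determine the exact power of $H$, for evaluation and for control (Proposition~\ref{prop:main}).

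\paragraph{Setting}
MDPs are finite, with rewards in $[-1,1]$ as in \citet{wfk}. Write $x=(s,a)$, let $r$ be the mean reward, and let $(Pf)(x)=\EE[f(s',\pi)\mid x]$ for the stationary target policy $\pi$. The discounted and $h$-step value functions are
\[
Q_\gamma=\sum_{t\ge0}\gamma^tP^tr,\qquad Q_h=\sum_{t<h}P^tr .
\]
Features satisfy $\|\varphi(x)\|\le1$, where $\|\cdot\|$ is the Euclidean or operator norm. A function is \emph{realizable} if it equals $\Phi\theta:=\langle\varphi(\cdot),\theta\rangle$ for some $\theta\in\RR^d$. The data are $n$ independent transitions with their rewards, starting from $x\sim\mu$. \emph{Coverage} $\lambda$ means $\Sigma:=\EE[\varphi\varphi^\top]\succeq\lambda I$, which forces $\lambda\le1/d$. We put $L=\lambda^{-1/2}$ and $\varphi'=\varphi(s',\pi)$.

The learner knows $\varphi$, $\pi$ and a pair $x_0$. The sample complexity $N$ of a class is the least $n$ for which some learner estimates the value of $x_0$ within $\eps$, with probability at least $3/4$, on every instance of the class. Our lower bounds hold even if $\mu$ is known. They use the usual consequence of Pinsker's inequality: if two instances have values more than $2\eps$ apart, and the laws of one sample have $\chi^2$-divergence at most $\eta$, then $N\ge1/(2\eta)$.

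\paragraph{One discount factor}
Let $\lambda\le\min\{\gamma^2,1/d\}$. Take states $s_1,\dots,s_d,s_B$ with one action each. Every $s_i$ moves to $s_B$ with reward $0$, and $s_B$ is absorbing, with reward either always $1$ or always $-1$. Let $\mu$ be uniform on $s_1,\dots,s_d$, and set
\[
\varphi(s_i)=\sqrt{\lambda d}\;e_i,\qquad \varphi(s_B)=\frac{\sqrt\lambda}{\gamma}\cdot\frac{\one}{\sqrt d}.
\]
This joins the unobserved absorbing state of \citet{ajx} to the all-ones feature of \citet{wfk}.
\begin{itemize}
\item \textbf{Realizability:} Let $V=\pm1/(1-\gamma)$ be the value of $s_B$. The parameter $\theta=\gamma V\one/\sqrt{\lambda d}$ gives $V$ at $s_B$ and $\gamma V$ at each $s_i$, as required.
\item \textbf{Coverage:} The two bounds on $\lambda$ give $\|\varphi\|\le1$, and $\Sigma=\lambda I$.
\end{itemize}
The law of the data does not depend on the sign of $V$, so no learner improves on answering $0$.

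To treat $\lambda>\gamma^2$, put $\rho=\gamma L$ and $G_T=\sum_{t<T}\rho^t$. We treat at the same time the \emph{layered} model of \citet{wfk}, with a discount $\gamma\in(0,1]$. It has $T$ disjoint levels, each with its own realizable value function and its own data distribution of coverage $\lambda$. The learner may divide its $n$ samples among the levels.

\emph{Lower bound.} Let $\eps\le1/4$. Change $\varphi(s_B)$ to $\one/\sqrt d$, and give each $s_i$ a reward in $\{\pm1\}$ with mean $\eta$. In the layered model, use one copy of the states per level, all moving to the next copy of $s_B$; this is essentially the instance of Wang et al.\ with one action removed. Realizability holds if the values $V_h$ of the copies of $s_B$ satisfy $\sqrt\lambda V_h=\eta+\gamma V_{h+1}$, with $V_{T+1}=0$. We enforce this with the rewards $V_h-\gamma V_{h+1}$. Then $V_1=\eta LG_T$. For $\eta=\pm2\eps/(LG_T)$, all rewards lie in $[-1,1]$ and the divergence is at most $6\eta^2$. Hence $N\ge L^2G_T^2/(48\eps^2)$. When $\rho<1$, a single copy with $V=\eta LG_\infty$ gives the same bound in the discounted model.

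\emph{Discounted upper bound.} We analyze LSTD in the direction of $\varphi(x_0)$, as do \citet{ahkj}. Suppose $\rho<1$, and let $G=G_\infty$ and $H=1/(1-\gamma)$. Put $\psi=\Sigma^{-1/2}\varphi$, $\psi'=\Sigma^{-1/2}\varphi'$ and $J=\EE[\psi(\psi-\gamma\psi')^\top]$. Since $\|\EE[\psi\psi'^\top]\|\le L$, we have $\|J^{-1}\|\le G$. Let $\hat J$ be the empirical version of $J$, and let $\xi$ be the empirical mean of $\psi$ times the temporal-difference error of $Q_\gamma$. With $g=J^{-\top}\psi(x_0)$, so that $\|g\|\le LG$, the error of LSTD is
\[
g^\top\xi+g^\top(J-\hat J)\hat J^{-1}\xi .
\]
The root mean squares of $g^\top\xi$, $\|\xi\|$, $\|g^\top(J-\hat J)\|$ and $\|J-\hat J\|_F$ are at most $n^{-1/2}$ times $H\|g\|$, $H\sqrt d$, $2L\|g\|$ and $2L\sqrt d$, respectively. With probability at least $3/4$, none exceeds four times its bound. If $n\ge256dL^2G^2$, then on this event $\|\hat J^{-1}\|\le2G$ and the error is at most $8HLG/\sqrt n$. For $d\ge2$ we have $\gamma^2<\lambda\le1/2$, so $H<4$.

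\emph{Layered upper bound.} Let $d\ge2$, and run backward least squares with $n_h$ samples at level $h$. The matrix Chernoff bound \citep{tropp} states that $\lambda_{\min}(\hat\Sigma_h)<(1-a)\lambda$ has probability at most $de^{-a^2n_h\lambda/2}$, for $a\in(0,1)$. Thus, if every $n_h\ge8T^2L^2\log(8dT)$, then with probability at least $7/8$ all $\hat\Sigma_h\succeq\hat\lambda I$, where $\hat\lambda=(1-\frac1{2T})\lambda$. Condition on sampled pairs for which this holds. The parameter errors obey
\[
\hat\theta_h-\theta_h=\xi_h+\gamma\hat B_h(\hat\theta_{h+1}-\theta_{h+1}),\qquad \hat B_h=\hat\Sigma_h^{-1}\hat\EE_h[\varphi\varphi'^\top],\qquad \|\hat B_h\|\le\hat\lambda^{-1/2}.
\]
Here $\xi_h$ is centered with covariance at most $R_h^2I/(n_h\hat\lambda)$, where $R_h=\sum_{t\le T-h}\gamma^t$. The levels are independent, so unrolling gives a sum of martingale differences. The mean squared error at $x_0$ is therefore at most $2L^2\sum_h(\rho^{h-1}R_h)^2/n_h$. Moreover,
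\[
\sum_h\rho^{h-1}R_h=\sum_{i+t<T}\rho^{i+t}\lambda^{t/2}\le4G_T .
\]
Dividing $n$ further samples in proportion to $\rho^{h-1}R_h$ gives mean squared error at most $32L^2G_T^2/n$. We have proved the following.

\begin{proposition}\label{prop:one}
Let $d\ge1$ and $0<\lambda\le1/d$. All implied constants below are absolute.
\begin{enumerate}
\item[(a)] In the discounted model, if $\lambda\le\gamma^2$, then $N=\infty$ for every $\eps<1/(1-\gamma)$. If $\lambda>\gamma^2$, then $N$ is finite, and for $d\ge2$ and $\eps\le1/(4\sqrt d)$,
\[
N=\Theta\Big(\frac{G_\infty^2}{\lambda\eps^2}\Big)=\Theta\Big(\frac1{(\sqrt\lambda-\gamma)^2\eps^2}\Big).
\]
\item[(b)] In the layered model with $d\ge2$ and $\eps\le1/4$, we have $N=\Theta(G_T^2/(\lambda\eps^2))$, up to an additive $O(T^3\log(2dT)/\lambda)$ in the upper bound. In particular, $N=\Theta(\lambda^{-T}/\eps^2)$ for $\gamma=1$ and $T\ge2$.
\end{enumerate}
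\end{proposition}

\paragraph{All discount factors}
From now on the MDP, the features and $\mu$ do not depend on time. Call an instance \emph{$k$-closed} if there is a $k$-dimensional subspace $W\subseteq\RR^d$ such that $\Phi W$ contains $r$ and is mapped into itself by $P$. Call it \emph{closed} if this holds for some $k$. The learner does not know $W$. The case $k=d$ is Bellman completeness, whose minimax theory is due to \citet{duan}. For $k<d$, a complete representation is hidden among $d-k$ redundant directions. The next lemma is an elementary fact about Krylov spaces; see \citet{ghosh} for their use as representations.

\begin{lemma}\label{lem:closed}
A closed instance realizes $Q_\gamma$ for every $\gamma\in(0,1)$ and $Q_h$ for every $h$. Conversely, an instance is closed if it realizes any of the following: (i) $Q_1,\dots,Q_{d+1}$; (ii) $Q_1,\dots,Q_d$ and one $Q_\gamma$; (iii) $Q_{\gamma_0},\dots,Q_{\gamma_d}$ for distinct $\gamma_j\in(0,1)$.
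\end{lemma}
\begin{proof}
The first claim is immediate. For the converse, take $f=r$ in case (i), $f=Q_\gamma$ in case (ii), and $f=\prod_j(I-\gamma_jP)^{-1}r$ in case (iii). In each case $f,Pf,\dots,P^df$ are realizable. In (i) and (ii) this follows from $P^tr=Q_{t+1}-Q_t$ and $\gamma P^{t+1}Q_\gamma=P^tQ_\gamma-P^tr$. In (iii) it holds because the polynomials $\prod_{i\ne j}(1-\gamma_iX)$ span all polynomials of degree at most $d$. These $d+1$ realizable functions are linearly dependent, so their span is invariant under $P$. It contains $r$, which is a polynomial in $P$ applied to $f$.
\end{proof}

So for $H>d$, the usual finite-horizon assumption that $Q_1,\dots,Q_H$ are realizable is equivalent to realizability for all discount factors. We will see that closed instances are learnable.

With one horizon fewer than in (ii), infinite data still do not suffice, even if the rewards are known. For $d\ge2$, take a path $s_1\to\dots\to s_{d-1}$ with features $e_1,\dots,e_{d-1}$. Its last state is absorbing and pays $1$, and all other rewards are $0$. Add $s_A\to s_B$ with features $\gamma e_d$ and $e_d$. Let $s_B$ move either to $s_1$ or to an absorbing state with feature $0$. Both choices realize $Q_\gamma$, and they realize $Q_1,\dots,Q_{d-1}$ because these vanish at $s_A$ and $s_B$. Uniform data on $s_1,\dots,s_{d-1},s_A$ have coverage $\gamma^2/d$, and cannot tell whether $Q_\gamma(s_B)$ is $\gamma^{d-1}/(1-\gamma)$ or $0$.

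\paragraph{Construction for closed instances}
Fix $c\in(0,1)$ and let $\lambda=c^2/d$. The letter $K$ denotes constants that depend only on $c$ and may change from line to line. The target is either $Q_H$, or $Q_\gamma$ with $H=1/(1-\gamma)$. In both cases we write $\gamma=1-1/H$.

We build a slow chain with coordinates $u_0,\dots,u_m$ and a shadow of it with coordinates $v_1,\dots,v_m$, where $2m+1\le d$. The chain advances at rate about $1/H$, while its shadow advances at a constant rate. A perturbation that enters the shadow therefore gains a factor of about $H$ at each stage before it returns to the chain. Slow chains also appear in the lower bound of \citet{dann} for agnostic online RL.

Let $\kappa=(1-c)/2$, and take parameters $p\in[1/H,\kappa]$ and $\tau\in(0,1/(2H)]$. Set $\alpha_0=\alpha_m=\gamma$, and $(\alpha_j,p_j)=(1-p,p)$ for $0<j<m$. If $m\ge1$, set $p_m=1/(2H)$. For $0\le j\le m$ define
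\[
\sigma_j=\frac\tau\kappa\prod_{i=j+1}^m\frac{p_i}\kappa\le1,
\qquad\text{so that}\qquad \kappa\sigma_m=\tau,\quad \kappa\sigma_{j-1}=p_j\sigma_j .
\]
For $b\in\{0,1\}$ we define two linear maps $\theta\mapsto\theta^+$ on $\RR^d$:
\begin{align*}
B_b:\quad u_j^+&=\alpha_ju_j+p_ju_{j-1}+\kappa v_m1_{j=m}, & v_j^+&=(\alpha_j+\tau1_{j=m})v_j+\kappa v_{j-1},\\
A_b:\quad u_j^+&=(\alpha_j+b\tau1_{j=m})u_j+p_ju_{j-1}, & v_j^+&=b\sigma_ju_j^+ .
\end{align*}
Here $0\le j\le m$ on the left and $1\le j\le m$ on the right. The term $p_0u_{-1}$ is zero, and $v_0$ abbreviates $b\sigma_0u_0$. Both maps send the $d-2m-1$ spare coordinates to zero. Both matrices are nonnegative. The row sums are at most $1$ for $A_b$ and at most $1+\kappa$ for $B_b$.

The MDP $M_b$ has one action and the $3d+1$ states $0$, $\pm e_i$ and $ce_i$. Each state is its own feature vector, and its reward is its $u_0$-coordinate. State $\pm e_i$ moves to $\pm e_j$, keeping its sign, with probability $(A_b)_{ij}$. State $ce_i$ moves to $e_j$ with probability $c(B_b)_{ij}$, and additionally to each of $\pm e_{u_0}$ with probability $\kappa/2$. All remaining probability goes to the absorbing state $0$. From $ce_i$ this remainder is at least $1-c(1+\kappa)-\kappa=2\kappa^2$. The data distribution is uniform on the states $ce_i$.
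\begin{itemize}
\item \textbf{Realizability:} Let $W_b$ consist of the $\theta$ with $v_j=b\sigma_ju_j$ for $1\le j\le m$, and with any chosen set of spare coordinates equal to zero. The identities for $\sigma_j$, together with $b^2=b$, give $B_b\theta=A_b\theta\in W_b$ for $\theta\in W_b$. Now $P\Phi\theta$ equals $\pm(A_b\theta)_i$ at $\pm e_i$ and $c(B_b\theta)_i$ at $ce_i$. Hence $P\Phi\theta=\Phi B_b\theta$ on $W_b$. Also $r=\Phi e_{u_0}$ and $e_{u_0}\in W_b$. So $M_b$ is $k$-closed for every $k$ from $m+1$ to $d-m$.
\item \textbf{Coverage:} All features have norm at most $1$, and $\Sigma=(c^2/d)I$.
\item \textbf{Information:} Only one entry of $B_b$ depends on $b$. It lies in column $u_0$ and changes by $\kappa\sigma_0$. So at one sampled state, probability $c\kappa\sigma_0$ moves from the successor $0$ to the successor $e_{u_0}$. The $\chi^2$-divergence is at most $\kappa^2\sigma_0^2(\frac1{2\kappa^2}+\frac2\kappa)\le2\sigma_0^2$.
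\end{itemize}
Write $z_j=e_{u_j}$ and take $x_0=z_m$. Whenever the two values of $z_m$ differ by at least $3\eps$, we obtain
\begin{equation}\label{eq:lecam}
N\ge\frac1{4\sigma_0^2}\ge\frac{\kappa^{2m+2}}{4\tau^2p^{2m}}.
\end{equation}

It remains to bound that difference. From $z_m$ the process descends through $z_{m-1},\dots,z_0$ until it is absorbed at $0$, and it earns reward only at $z_0$. Let $g_t$ be the probability in $M_0$ of being at $z_0$ at time $t$. In $M_1$, the state $z_m$ has an extra self-loop of probability $\tau$, taken from its transition to $0$. Counting the paths that use this loop exactly once, the expected reward at time $t$ in $M_1$ exceeds that in $M_0$ by at least
\begin{equation}\label{eq:gap}
\tau\sum_{i+j=t-1}\gamma^ig_j .
\end{equation}

\emph{First choice: $p=1/H$, for $H\ge1/\kappa$.} All $\alpha_j$ equal $\gamma\ge1/2$, and the discounted sum of \eqref{eq:gap} is
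\[
\frac{\tau\gamma}{(1-\gamma^2)^2}\prod_{j=1}^m\frac{\gamma p_j}{1-\gamma^2}\ge8^{-m-1}\tau H^2 .
\]
For $\eps\le8^{-m-1}H/6$ we may take $\tau=3\cdot8^{m+1}\eps/H^2$. Then \eqref{eq:lecam} gives $N\ge K^{-d}H^{2m+4}/\eps^2$ for $Q_\gamma$.

\emph{Second choice: $p=8d/H$, for $H\ge8d/\kappa$.} We claim that $g_j\ge3/512$ for $H/2\le j\le3H/4$. This is clear if $m=0$. Otherwise, the process enters $z_{m-1}$ within $H/4$ steps with probability at least $3/64$. It then needs $(m-1)/p\le H/8$ steps on average to reach $z_0$, so it does so within $H/4$ steps with probability at least $1/2$. It stays there until time $j$ with probability at least $1/4$, which proves the claim.

Keep the terms of \eqref{eq:gap} with these $j$ and with $i<H/8$. They have $t<H$, so $\gamma^i\ge\gamma^t\ge1/4$. Hence the values differ by $\Omega(\tau H^2)$, both for $Q_H$ and for $Q_\gamma$. For $\eps\le c_0H$, with $c_0>0$ an absolute constant, we may take $\tau=\Theta(\eps/H^2)$. Then \eqref{eq:lecam} gives $N\ge K^{-d}(H/d)^{2m+4}/\eps^2$ in both settings.

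\paragraph{A matching upper bound}
Let $|\theta|_\infty=\max_x|\langle\varphi(x),\theta\rangle|$. Coverage gives $|\theta|_\infty\le\|\theta\|\le L|\theta|_\infty$. Consider the linear model of \citet{parr},
\[
w=\Sigma^{-1}\EE[\varphi r],\qquad B=\Sigma^{-1}\EE[\varphi\varphi'^\top].
\]
Least-squares projection does not increase second moments, so $\|w\|\le L$ and $\|B\|_F\le L$. In a closed instance, $w\in W$, $r=\Phi w$, and $\Phi B\theta=P\Phi\theta$ for $\theta\in W$. Thus $B$ maps $W$ into itself without increasing $|\cdot|_\infty$. The iterates $\theta_t=B^tw$ satisfy $\Phi\theta_t=P^tr$ and $|\theta_t|_\infty\le1$. Outside $W$ the matrix $B$ may be unstable, but two closed instances can only drift apart polynomially.

\begin{lemma}\label{lem:stable}
Consider a $k$-closed and a $\tilde k$-closed instance with the same features and with coverage $c^2/d$. Suppose that $\|B-\tilde B\|\le\delta$ and $\|w-\tilde w\|\le\delta$. If $m$ is a nonnegative integer with $m\ge\min\{k-1,d-\tilde k\}$, then
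\[
|\theta_t-\tilde\theta_t|_\infty\le K^d\delta\binom{t+m+1}{m+1}\qquad\text{for all }t\ge0 .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\tilde W^\perp$, and let $\ell=d-\tilde k$. Put $y_t=\Pi\theta_t$ and $\Delta_t=(B-\tilde B)\theta_t$. Then $\|y_0\|\le\delta$, $\|y_t\|\le L$ and $\|\Delta_t\|\le L\delta$. We first prove
\begin{equation}\label{eq:leak}
\|y_t\|\le K^d\delta\binom{t+m}{m}.
\end{equation}
If $\ell=0$ or $k=0$, then $y_t=0$. Otherwise it suffices to prove \eqref{eq:leak} with $\ell$ in place of $m$, and again with $k-1$ in place of $m$.

\emph{The exponent $\ell$.} Since $\tilde B$ preserves $\tilde W$, we have $y_{t+1}=Dy_t+\Pi\Delta_t$, where $D$ is $\Pi\tilde B$ restricted to $\tilde W^\perp$. Let $Y=\sum_ty_tX^t$ and $\chi=\det(I-XD)=\prod_{i\le\ell}(1-\nu_iX)$, with complex $\nu_i$. As formal power series,
\[
\chi Y=\operatorname{adj}(I-XD)\Big(y_0+\sum_t\Pi\Delta_tX^{t+1}\Big).
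\]
The singular values of $D$ sum to at most $\sqrt d\,\|D\|_F\le d/c$. The norm of an adjugate is the product of all singular values but the smallest, so $\|\operatorname{adj}(I-XD)\|\le e^{d/c}$ for $|X|=1$. By Cauchy's estimate, the same bound holds for each of its at most $d$ coefficients. Hence all coefficients of $\chi Y$ have norm at most $\beta:=de^{d/c}L\delta\le K^d\delta$.

Fix $t$ and let $a=\ell/(t+\ell)\le1$. Remove the factors of $\chi$ from $\chi Y$ one at a time, starting with those that have $|\nu_i|\ge1+a$. Each intermediate series is a polynomial times $Y$, so its coefficients are bounded. An identity $(1-\nu X)f=g$ means $f_i=\nu f_{i-1}+g_i$. For $|\nu|\ge1+a$, solving for $f_{i-1}$ gives $\sup_i\|f_i\|\le a^{-1}\sup_i\|g_i\|$. For $|\nu|<1+a$, it gives $\|f\|_*\le3a^{-1}\|g\|_*$, where
\[
\|f\|_*:=\sup_i(1+2a)^{-i}\|f_i\|\le\sup_i\|f_i\| .
\]
Since $at\le\ell$ and $a^{-\ell}\le\binom{t+\ell}\ell$, we conclude that
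\[
\|y_t\|\le(1+2a)^t(3/a)^\ell\beta\le(3e^2)^\ell\beta\binom{t+\ell}{\ell}.
\]

\emph{The exponent $k-1$.} The last bound gives $\|y_t\|\le K^d\delta$ for $t<k$. We extrapolate from these terms by a Cayley--Hamilton recurrence, a device used for reward sequences by \citet{dann}. Let $q=\det(I-XB|_W)$. The eigenvalues of $B|_W$ have modulus at most $1$. So the coefficients of $q$ have absolute sum at most $2^k$, and the $t$-th coefficient of $1/q$ has modulus at most $\binom{t+k-1}{k-1}$. The series $qY=\Pi\operatorname{adj}(I-XB|_W)w$ is a polynomial of degree less than $k$, so its coefficients have norm at most $2^kK^d\delta$. Multiplying by $1/q$ completes the proof of \eqref{eq:leak}.

\emph{The component in $\tilde W$.} Write $\theta_t-\tilde\theta_t=y_t+h_t$, where $h_t\in\tilde W$. Then $\|h_0\|\le\delta$ and $h_{t+1}=\tilde Bh_t+(I-\Pi)(\tilde By_t+\Delta_t)$. Therefore
\begin{equation}\label{eq:inside}
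|h_{t+1}|_\infty\le|h_t|_\infty+L\|y_t\|+L\delta .
\end{equation}
Summing, and using \eqref{eq:leak} and $\sum_{i\le t}\binom{i+m}m=\binom{t+m+1}{m+1}$, proves the lemma.
\end{proof}

The estimator computes the empirical versions of $\Sigma$, $\EE[\varphi r]$ and $C=\EE[\varphi\varphi'^\top]$. It selects any instance of the class whose three moments are within $4/\sqrt n$ of these in Frobenius norm, and reports the value of $x_0$ in that instance. By Markov's inequality, the true instance is eligible with probability at least $3/4$. On that event, the identity
\[
B-\tilde B=\Sigma^{-1}\big(C-\tilde C+(\tilde\Sigma-\Sigma)\tilde B\big)
\]
and its analogue for $w$ show that Lemma~\ref{lem:stable} applies with $\delta=16L^3/\sqrt n$.

For the class of $k$-closed instances, take $m=\min\{k-1,d-k\}$. For the class of all closed instances, name the two instances so that $k\le\tilde k$. Then $(k-1)+(d-\tilde k)\le d-1$, so $m=\lfloor(d-1)/2\rfloor$ is allowed. Summing the lemma over $t$, the error for $Q_\gamma$ is at most $K^d\delta H^{m+2}$. For $Q_H$ with $H\ge d$, it is at most
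\[
K^d\delta\binom{H+m+1}{m+2}\le K^d\delta\,\frac{(2H)^{m+2}}{(m+2)!}\le K^d\delta\,e^d(2H/d)^{m+2}.
\]
These match the lower bounds up to a factor $K^d$.

\paragraph{Extension to the controlled setting}
The goal is now an $\eps$-optimal policy from a given initial state. The impossibility in Proposition~\ref{prop:one}(a) carries over. Add an initial state with two actions of reward $0$. One has feature $\gamma\varphi(s_B)$ and leads to $s_B$. The other has feature $0$ and leads to an absorbing state with feature and reward $0$. Every learner then loses at least $\gamma/(2(1-\gamma))$ in expectation on one of the two instances.

For control, we call an instance closed if a single $W$ works for the operators $P^\pi$ of all decision rules $\pi$. For $H>d$, this is equivalent to realizability of $Q^\pi_h$ for all Markov policies and all $h\le H$, the assumption of \citet{wfk}. Indeed, the increasing spaces $F_h=\operatorname{span}\{Q_j^\pi:j\le h,\ \pi\text{ Markov}\}$ satisfy $F_{h+1}=\operatorname{span}(r)+\sum_\pi P^\pi F_h$, and realizability forces $F_h=F_{h+1}$ for some $h\le d$. In the rest of this paragraph $d\ge3$ and $m=\lfloor(d-1)/2\rfloor$, and implied constants depend on $c$ and $d$.

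\emph{Lower bound.} Build $M_b$ for accuracy $2\eps$, and add an initial state with two actions. The first copies the feature, reward and transitions of $z_m$. The second has feature $\nu z_0$ and reward $\nu$, and moves to $z_0$ with probability $\nu\gamma$ and to $0$ otherwise. The instance remains closed. The value of the second action is $\nu$ times that of $z_0$, and does not depend on $b$. The value of $z_m$ lies between $0$ and that of $z_0$. So we can choose $\nu\in[0,1]$ to put the second action midway between the two possible values of the first. The wrong action then costs at least $3\eps$, so an $\eps$-optimal policy identifies $b$, and \eqref{eq:lecam} applies.

\emph{Upper bound.} Call a decision rule greedy if it maximizes some $\Phi\theta$, with ties broken in a fixed order. In a closed instance the optimal action-value functions are realizable, so some optimal policy uses only greedy rules. On $n$ next states, a greedy rule is determined by the signs of at most $n|\mathcal A|^2$ linear forms in $\theta$, where $\mathcal A$ is the action set. There are thus $(2n|\mathcal A|)^{O(1)}$ possibilities. By symmetrization and Massart's finite-class bound, with probability at least $3/4$ the empirical moments are accurate to $O(\sqrt{\log(2n|\mathcal A|)/n})$ for all greedy rules at once. Select a closed instance that fits them to this accuracy, and return its optimal greedy policy.

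It suffices to compare the values of every sequence of greedy rules in the two instances. Again name them so that $k\le\tilde k$. Each expected reward has the form $\Phi\theta_t$, with $\theta_0=w$ and $\theta_{t+1}=B^{(t)}\theta_t$, and similarly in the other instance. Corresponding matrices, and the two initial vectors, differ by at most $\delta=O(\sqrt{\log(2n|\mathcal A|)/n})$. Inequality \eqref{eq:inside} still holds. The matrices now vary with $t$, so \eqref{eq:leak} needs another proof.

Let $o_1,\dots,o_k$ be orthonormal right singular vectors of $\Pi|_W$, with singular values $\omega_1\ge\dots\ge\omega_k$. Let $U_j=\operatorname{span}(o_{j+1},\dots,o_k)$ and
\[
E_j(t)=\omega_j\min_{f\in U_j}|\theta_t-f|_\infty .
\]
Every $\theta\in W$ satisfies $\omega_j\min_{f\in U_j}\|\theta-f\|\le\|\Pi\theta\|$. In particular, $E_j(0)\le\delta$. Also $\omega_j|\langle o_j,\theta_t\rangle|\le LE_j(t)$. Write $\theta_t=f+g$, where $f$ attains the minimum in $E_j(t)$. Then $\|f\|\le2L$. Since $B^{(t)}$ does not increase $|g|_\infty$, and $\tilde B^{(t)}$ preserves $\tilde W$,
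\[
E_j(t+1)\le E_j(t)+\|\Pi B^{(t)}f\|\le E_j(t)+L\|\Pi f\|+2L\delta .
\]
For $i>j$ we have $U_i\subseteq U_j$, so $\omega_i\|g\|\le LE_i(t)$, and hence $\omega_i|\langle o_i,f\rangle|\le2LE_i(t)$. It follows that
\[
E_j(t+1)\le E_j(t)+2L^2\sum_{i>j}E_i(t)+2L\delta .
\]
If $j>m$, then either $j>d-\tilde k$, so that $\omega_j=0$, or $j=k$, so that $E_j(t)=\omega_k|\theta_t|_\infty$ is nonincreasing. In both cases $E_j(t)\le\delta$. Downward induction gives $E_j(t)=O(\delta(t+1)^{m+1-j})$ for $j\le m$. Thus $\|\Pi\theta_t\|\le L\sum_jE_j(t)=O(\delta(t+1)^m)$. By \eqref{eq:inside}, the values in the two instances differ by $O(\delta H^{m+2})$, with or without discounting. The suboptimality of the returned policy is at most twice this.

\medskip
We can now state the main result, all parts of which have been proved above.

\begin{proposition}\label{prop:main}
Fix $c\in(0,1)$ and coverage $\lambda=c^2/d$. Consider the instances that realize $Q_\gamma$ for every $\gamma\in(0,1)$, and let
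\[
e(d)=2\lceil d/2\rceil+2 .
\]
There are a constant $K$ depending only on $c$ and an absolute constant $c_0>0$ such that the following hold for all $d\ge1$.
\begin{enumerate}
\item[(a)] For discounted evaluation with $H=1/(1-\gamma)\ge K$ and $\eps\le K^{-d}H$,
\[
K^{-d}\,\frac{H^{e(d)}}{\eps^2}\le N\le K^d\,\frac{H^{e(d)}}{\eps^2}.
\]
\item[(b)] For $H$-step evaluation with $H\ge Kd$ and $\eps\le c_0H$,
\[
K^{-d}\,\frac{(H/d)^{e(d)}}{\eps^2}\le N\le K^d\,\frac{(H/d)^{e(d)}}{\eps^2}.
\]
Here the class is exactly the set of instances that realize $Q_1,\dots,Q_H$. The lower bound also holds for discounted evaluation with $H=1/(1-\gamma)$, in the same range.
\item[(c)] For the class of $k$-closed instances, where $1\le k\le d$, parts (a) and (b) hold with $e(d)$ replaced by $4+2\min\{k-1,d-k\}$.
\item[(d)] Fix $d\ge3$, let $H$ be sufficiently large and $\eps/H$ sufficiently small, and put $n_0=H^{e(d)}/\eps^2$. In both settings, control in closed instances has sample complexity $\Omega(n_0)$ and $O(n_0\log(|\mathcal A|n_0))$, with constants depending on $c$ and $d$.
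\end{enumerate}
The lower bounds hold with $O(d)$ states, known deterministic rewards and a known data distribution.
\end{proposition}

\paragraph{Final Remark}
Whether the discounted and finite-horizon lower bounds are the same depends on whether the model may change with time. If it may, they are two cases of one formula. By Proposition~\ref{prop:one}, for $d\ge2$ and small $\eps$ the sample complexity is $\Theta(G_T^2/(\lambda\eps^2))$, and the discounted impossibility is the divergence of $G_T$ as $T\to\infty$. If the MDP and the features are fixed over time, the two settings differ. For fixed $d$ and $\lambda<1/d$, the finite-horizon problem needs $\Theta(H^{e(d)}/\eps^2)$ samples, while the discounted problem with the same large effective horizon is impossible. The usual translation fails because truncation does not preserve realizability. Once realizability is assumed on both sides, the translation holds with the same exponent.

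We have not determined the best base $K$ in Proposition~\ref{prop:main} or treated its endpoint $c=1$, and we make no claim that its estimator is computationally efficient.

\end{document}
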